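# Truncation Has the Optimal Worst-Case Exponent among Linear Approximations of Intermittently Observable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an intermittently observable MDP, the state reaches the controller with probability $\rho$ at each step. Chen and Liew approximate such a process by cutting its tree of histories at a finite depth. With $k$ actions and discount factor $\beta$, their model attains accuracy $\varepsilon$ with $O(\varepsilon^{-\kappa})$ states, where $\kappa=\log k/\log\frac1{\beta(1-\rho)}$. We show that this exponent is optimal in the worst case among linear approximations. These are linear programs, including finite MDPs, whose constraints do not depend on the reward and whose objective is linear in it. For all $k\ge2$, $\rho,\beta\in(0,1)$ and $\gamma<\kappa$, we construct one finite transition model on which, for all small $\varepsilon$, a linear approximation needs $\varepsilon^{-\gamma}$ inequalities to estimate the optimal value within $\varepsilon$ for every reward bounded by one. This bound uses no complexity assumption. Its main step is a construction of matrices of bounded rank whose approximate nonnegative rank is almost linear in the number of rows. Finally, under the Strong Exponential Time Hypothesis, no algorithm with polynomial dependence on the input length has a smaller exponent.

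## 1. Introduction

A controller that reads its sensor over a lossy link must sometimes act without knowing the state. Chen and Liew (2023) model this situation as an intermittently observable Markov decision process (IOMDP), in which each state is delivered independently with probability $\rho$. The last delivered state and the actions taken since then determine the belief, and these histories form an infinite tree. Cutting the tree at depth $L$ gives a finite MDP, called TA($L$). Its error decays like $(\beta(1-\rho))^L$, while its size grows like $k^L$. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-\kappa})$ states, where

$$
\lambda=\beta(1-\rho),\qquad \kappa=\frac{\log k}{\log(1/\lambda)}. \tag{1}
$$

There are reasons to hope for a much smaller model. Chen and Liew observe that a deterministic policy visits only one branch below each root, and their high-order approximation TA($n,L$) discards unused branches. Moreover, the beliefs of a fixed IOMDP lie in a space of fixed dimension, where linear programs can be very economical. A regular polygon with $V$ vertices, for instance, is a projection of a polyhedron with $O(\log V)$ facets (Ben-Tal and Nemirovski, 2001). Counting beliefs or policies thus cannot show that the whole tree is needed.

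Finite approximations of partially observable MDPs (POMDPs) have been built from belief grids (Lovejoy, 1991), quantized beliefs (Saldi et al., 2020), and windows of recent observations (Kara and Yüksel, 2022; Golowich et al., 2022). Dobson et al. (2026) combine windows with quantized weights to obtain quasipolynomial-time planning under a decodability condition.

The closest lower bounds concern running time. Papadimitriou and Tsitsiklis (1987) proved that finite-horizon planning is hard for POMDPs. Bovy et al. (2026) showed that the finite-horizon value problem for IOMDPs is NP-complete. For observable POMDPs, Golowich et al. (2022) proved a quasipolynomial lower bound under the Exponential Time Hypothesis, with an unspecified constant in the exponent. These results use growing instances and yield lower bounds only under complexity assumptions. Kutay et al. (2026) give unconditional bounds on the memory of a controller. Such bounds cannot settle our question, because a near-optimal IOMDP controller only has to store one short branch for each root.

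In this paper, we compare TA($L$) with all linear programs that share two of its features: the feasible set is built without looking at the reward, and the objective is linear in the reward. The feasible set may depend on the transition probabilities and on $\varepsilon$ in any way. We obtain three results.

- For every $\gamma<\kappa$, there is a **single finite transition model** on which every such program needs $\varepsilon^{-\gamma}$ inequalities to be $\varepsilon$-accurate for all rewards bounded by one, once $\varepsilon$ is small (Theorem 9). The worst-case exponent is therefore exactly $\kappa$, for every $k\ge2$ and all $\rho,\beta\in(0,1)$.

- For every $\eta>0$, we give explicit matrices of bounded rank with $V$ rows whose approximate nonnegative rank is at least $V^{1-\eta}$ (Theorem 6). They yield polytopes in a fixed dimension, depending on $\eta$, with $V$ vertices and extension complexity at least $V^{1-\eta}$ (Corollary 7). The fixed-dimensional lower bounds known to us have order $\sqrt V$ (Fiorini et al., 2012; Kwan et al., 2022). Kwan et al. reach $V^{1-o(1)}$ in a dimension $V^{o(1)}$ that grows with $V$.

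- Under the Strong Exponential Time Hypothesis, the exponent $\kappa$ is also optimal for algorithms that inspect the reward, provided that they depend polynomially on the input length (Theorem 10). This covers TA($n,L$) and nested value iteration. The same theorem gives the exact exponent of the horizon $1/(1-\beta)$ at constant normalized accuracy.

Several established ideas enter the proofs. The passage from linear programs to nonnegative factorizations is due to Yannakakis (1991), and its approximate form to Braun et al. (2015). Braverman and Moitra (2013) and Braun and Pokutta (2016) bounded such factorizations by information, building on the direct-sum method of Bar-Yossef et al. (2004). We use the conditioning of Barak et al. (2013). Hatami et al. (2020) showed that comparing a point with a line is hard for communication protocols despite its low dimension. What we add is a sampling lemma for polynomial curves, and a way to combine many point-on-curve problems with almost no redundant rows. Together they give the exact exponent.

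Section 2 states the problem, and Section 3 reduces it to matrix factorization. Section 4 gives the matrix bound, which Section 5 applies to IOMDPs. Section 6 treats reward-dependent methods, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Statement

Logarithms have base two, and $[N]=\{0,\dots,N-1\}$.

### 2.1 Preliminary: IOMDP and Its Truncation

Fix $k\ge2$ and $\rho,\beta\in(0,1)$. The action set is $\mathcal A=[k]$. A *transition model* consists of a finite state set $\mathcal S$, stochastic matrices $(P_a)_{a\in\mathcal A}$, and an initial state $s_0$ known to the controller. At each time $t\ge1$, the controller receives $s_t$ with probability $\rho$, independently of everything else. Otherwise it receives nothing.

For a reward $r:\mathcal S\times\mathcal A\to\mathbb R$ and a policy $\pi$, write

$$
\phi_r^\pi=E^\pi\sum_{t\ge0}\beta^t r(s_t,a_t),\qquad \phi_r=\sup_\pi\phi_r^\pi .
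$$

The tree MDP of Chen and Liew is an equivalent fully observed process. Its states are the histories $(s,a_1,\dots,a_j)$, each carrying the belief $P_{a_j}^\top\cdots P_{a_1}^\top\mathbf e_s$. The reward is the average of $r(\cdot,a)$ under this belief. A reception returns the process to a root, and a loss appends the current action to the history. In TA($L$), a loss at depth $L$ leaves the history unchanged.

### 2.2 Linear Approximations

**Definition 1.** A *linear approximation of size $R$* consists of a linear map $H$ and a nonempty polyhedron $\mathcal Q$ described by $R$ inequalities and any number of equations. Neither depends on $r$. Its estimate of $\phi_r$ is

$$
\hat\phi_r=\max_{\xi\in\mathcal Q}\langle Hr,\xi\rangle .
$$

It is *$\varepsilon$-accurate* if $|\hat\phi_r-\phi_r|\le\varepsilon$ whenever $\|r\|_\infty\le1$. For a given transition model, $R(\varepsilon)$ denotes the smallest size of an $\varepsilon$-accurate linear approximation.

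Consider a finite discounted MDP whose transitions do not depend on $r$ and whose rewards are linear in $r$. Its occupancy-measure program has one nonnegativity constraint per state-action pair, and all its other constraints are equations (Puterman, 1994). It is therefore a linear approximation whose size is its number of state-action pairs. This includes TA($L$), as well as grid, quantization and finite-window models chosen independently of the reward.

The following is the error bound of Chen and Liew at the roots, written for signed rewards.

**Lemma 2.** *TA($L$) has size at most $2|\mathcal S|k^{L+1}$ and is $2\lambda^{L+1}/(1-\beta)^2$-accurate. Hence every transition model satisfies $R(\varepsilon)=O(\varepsilon^{-\kappa})$ as $\varepsilon\to0$.*

*Proof.* There are $|\mathcal S|k\sum_{j\le L}k^j$ state-action pairs. The tree MDP and TA($L$) can be coupled, and either can copy a policy of the other, until the first run of $L+1$ losses is completed. This happens at a given time $t\ge L+1$ with probability at most $(1-\rho)^{L+1}$. The remaining rewards then differ by at most $2\beta^t/(1-\beta)$. Summing over $t$ gives the bound. ∎

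We ask whether some exponent smaller than $\kappa$ is valid for every transition model, even with a constant that depends arbitrarily on the model.

## 3. Structural Results

This section turns the question into one about nonnegative matrices. The first lemma is the factorization argument of Yannakakis, applied to the regrets of policies.

**Lemma 3.** *If an $\varepsilon$-accurate linear approximation of size $R$ exists, then there are nonnegative functions $u_z,v_z$ such that*

$$
\Big|\sum_{z=1}^R u_z(\pi)v_z(r)-(\phi_r-\phi_r^\pi)\Big|\le2\varepsilon
$$

*for every policy $\pi$ and every $r$ with $\|r\|_\infty\le1$.*

*Proof.* See Appendix A. ∎

To use this lemma, we need policies whose regrets can be computed for many rewards at once. The difficulty is that the best behavior after a reception usually depends on the reward. The next lemma removes this dependence.

A *chain* is a finite controlled Markov chain with state set $\mathcal E$, action set $\mathcal A$ and a fixed initial state. A *plan* is an infinite action sequence $w=(w_0,w_1,\dots)$. For $g:\mathcal E\times\mathcal A\to[-1,1]$, define

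$$
G_g(w)=\sum_{t\ge0}\lambda^t\,E\,g(e_t,w_t),\qquad G_g^*=\max_wG_g(w),
$$

where $e_t$ is the state of the chain under $w$.

**Lemma 4.** *For every chain there are a transition model with $k|\mathcal E|+1$ states and policies $\pi_w$, indexed by plans, with the following property. For each $g:\mathcal E\times\mathcal A\to[-1,1]$ there is a reward $r$ with $\|r\|_\infty\le1$ such that*

$$
\phi_r-\phi_r^{\pi_w}=\frac{\lambda(1-\lambda)}6\,\big(G_g^*-G_g(w)\big)\quad\text{for all }w.
$$

*Neither the model nor the policies depend on $g$.*

*Proof.* See Appendix A. ∎

The model hides a random key in the state and pays a bonus for playing it. Before the first reception, all actions earn the same expected bonus. Afterwards, it is optimal to play the key forever, whatever $g$ is.

## 4. Squares of Linear Forms

The regret matrix of a fixed model has rank at most $k|\mathcal S|+1$. We therefore need matrices of bounded rank that have no short nonnegative factorization.

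The first ingredient concerns random polynomial curves. Place weights on $N$ vertical lines. If a random curve collects a large total weight, then a slightly raised copy of it almost always collects at least half as much. The comparison is multiplicative, and it holds even when the collected weight is far below $\sqrt N$.

**Lemma 5.** *Let $J\ge2$ be an integer, and put*

$$
\theta=1/J,\qquad \Delta=2J^2,\qquad Q=N^{6\Delta(J+1)}. \tag{2}
$$

*The following holds when $N$ is large in terms of $J$. Fix $x_0\in[N]$, $t_0\in\mathbb R$, $h\in[0,N]$ and measurable functions $\psi_x:\mathbb R\to[0,1]$ for $x\in[N]$. For $c$ uniform in $[0,Q)^\Delta$, define*

$$
p_c(x)=t_0+\sum_{j=1}^\Delta c_j(x^j-x_0^j),\qquad
f=\sum_{x\ne x_0}\psi_x(p_c(x)),\qquad
f'=\sum_{x\ne x_0}\psi_x(p_c(x)+h).
$$

*Then $\Pr(f\ge N^{3\theta}\text{ and }f'<f/2)\le N^{-J}$.*

*Proof.* See Appendix B. ∎

Given $n$ and $\Delta$, let $d=n\Delta+2$. For $x\in\mathbb Z^n$ and $m\in\mathbb Z$, define the feature vector

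$$
\Phi(x,m)=\big(1,\ m,\ (x_i^j)_{1\le i\le n,\,1\le j\le\Delta}\big)\in\mathbb R^d .
$$

**Theorem 6.** *For every $\eta\in(0,1)$ there are integers $C\ge\Delta\ge1$ such that the following holds for every $n\ge1$ and all $N$ large in terms of $\eta$ and $n$. Suppose that nonnegative functions $u_z,v_z$ satisfy*

$$
\Big|\sum_{z=1}^R u_z(x,m)\,v_z(y)-\langle y,\Phi(x,m)\rangle^2\Big|\le1 \tag{3}
$$

*for all $(x,m)\in[N]^n\times[N^C]$ and all $y\in[-N^C,N^C]^d$. Then $R\ge N^{(1-\eta)n}$.*

*Proof.* See Appendix B. ∎

The proof considers $n$ independent pairs, each consisting of a point $(x_i,m_i)$ and a curve $p_i$ passing next to it. The square $\big(\sum_i(m_i-p_i(x_i))-h\big)^2$ is then large, but it becomes small when any one point is raised by $h$. Lemma 5 implies that a short factorization can detect this change only by nearly identifying each $x_i$.

The heights $m_i$ have many more digits than the $x_i$, but the square depends only on their sum. Hence $N^{n+C}$ rows suffice. Since $C$ does not depend on $n$, both the extra rows and the required precision become negligible in the exponent as $n$ grows.

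The *extension complexity* of a polytope is the least number of inequalities describing a polyhedron that projects onto it.

**Corollary 7.** *For every $\eta\in(0,1)$ there is a fixed dimension containing polytopes with arbitrarily large numbers $V$ of vertices and extension complexity at least $V^{1-\eta}$.*

*Proof.* Use Theorem 6 with $\eta/2$, and take the convex hull of the $N^{n+C}$ matrices $\Phi\Phi^\top$. Each inequality $\langle yy^\top,\cdot\rangle\ge0$ is valid and has slack $\langle y,\Phi\rangle^2$. By linear programming duality, an extension with $R$ inequalities factors these slacks exactly with $R+1$ nonnegative terms. Thus $R\ge N^{(1-\eta/2)n}-1$. Fix $n$ with $(1-\eta/2)n>(1-\eta)(n+C)$, and let $N\to\infty$. The number of vertices is at most $N^{n+C}$, and it tends to infinity because it bounds the extension complexity. ∎

## 5. Optimality of the Truncated Approximation

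We now build one chain that contains the matrices of Theorem 6 for all $N=k^F$ simultaneously. The controller enters the digits of $(x,m)$ through its actions.

Fix $n,\Delta,C$. A word $b\in[k]^{n+C}$ specifies the update

$$
x_i\leftarrow kx_i+b_i\quad(1\le i\le n),\qquad m\leftarrow k^Cm+b',
$$

where $b'\in[k^C]$ is the number written by the last $C$ symbols of $b$. By the binomial theorem, this update replaces $\Phi$ by $B_b\Phi$, where $B_b$ is a nonnegative matrix with entries at most $(2k)^C$. Its column sums are at most $K=d(2k)^C$. We rescale these matrices into transition probabilities, in the manner of Turakainen (1969).

Time is divided into frames of $T=n+C+1$ steps. Apart from an absorbing sink, a state consists of a pair $(i,j)\in\{1,\dots,d\}^2$ and the actions played so far in the current frame. The initial pair is $(1,1)$, where index 1 refers to the constant feature.

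1. At the first step of a frame, action 0 means *stop* and leads to the sink. Every other action continues the frame.
2. The remaining $n+C$ actions form a word $b$.
3. At the end of the frame, the pair moves from $(i,j)$ to $(i',j')$ with probability $B_b(i',i)B_b(j',j)/K^2$. The remaining probability goes to the sink.

For $y\in[-1,1]^d$, let $g_y$ pay $-y_iy_j$ for stopping at the pair $(i,j)$, and zero otherwise.

**Lemma 8.** *We have $G_{g_y}^*=0$ for all $y\in[-1,1]^d$. For every $F\ge0$ and $(x,m)\in[k^F]^n\times[k^{CF}]$, there is a plan $w$, independent of $y$, such that*

$$
G_{g_y}(w)=-(\lambda^T/K^2)^F\,\langle y,\Phi(x,m)\rangle^2 . \tag{4}
$$

*Proof.* Start from $(x,m)=(0,0)$, whose feature vector is the first unit vector. By induction, after $F$ completed frames the pair equals $(i,j)$ with probability $K^{-2F}\Phi_i(x,m)\Phi_j(x,m)$. A plan that stops at that moment has return (4). Every $(x,m)$ in the stated range arises from its base-$k$ digits. All these returns are nonpositive, and a plan that never stops has return zero. ∎

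Combining this chain with Lemmas 3 and 4 and Theorem 6 gives the main result.

**Theorem 9.** *Let $k\ge2$, $\rho,\beta\in(0,1)$ and $0<\gamma<\kappa$. There is a finite transition model with $k$ actions such that*

$$
R(\varepsilon)\ge\varepsilon^{-\gamma}
$$

*for all sufficiently small $\varepsilon>0$. Consequently,*

$$
\sup\ \liminf_{\varepsilon\to0}\frac{\log R(\varepsilon)}{\log(1/\varepsilon)}
=\sup\ \limsup_{\varepsilon\to0}\frac{\log R(\varepsilon)}{\log(1/\varepsilon)}
=\frac{\log k}{\log\frac1{\beta(1-\rho)}},
$$

*where the suprema run over all finite transition models with $k$ actions.*

*Proof.* See Appendix C. ∎

In particular, matching the guarantee of TA($L$) on this model requires $\Omega(k^{(\gamma/\kappa)L})$ state-action pairs. No reward-independent way of merging histories or interpolating beliefs lowers the worst-case growth rate $k$ per layer. For the parameters of the boat experiment of Chen and Liew, namely $k=4$ and $\beta=0.95$, the worst-case exponent is about $0.59$ at $\rho=0.9$ and $1.86$ at $\rho=0.5$.

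The statement is asymptotic. Our model is large, and its size grows as $\gamma$ approaches $\kappa$. Particular IOMDPs may have much smaller approximations.

## 6. Reward-Dependent Methods

TA($n,L$) uses the reward to choose which branches to discard, so Theorem 9 does not apply to its final model. No size bound can hold for all reward-dependent models, since one state suffices once the value is known. The relevant resource is then running time.

The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) states that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

A *planner* is a deterministic algorithm that receives $\varepsilon$ and an IOMDP with rational data and $\|r\|_\infty\le1$. It returns either an estimate of $\phi_r$ within $\varepsilon$, or a first action whose optimal action value is at least $\phi_r-\varepsilon$. Let $\ell$ denote the length of its input.

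**Theorem 10.** *Assume SETH, and fix $k\ge2$ and a rational $\rho\in(0,1)$.*

1. *For each fixed rational $\beta\in(0,1)$ and $0<\gamma<\kappa$, no planner runs in time $\mathrm{poly}(\ell)\,\varepsilon^{-\gamma}$ for $\varepsilon\in(0,1)$.*
2. *Let $\beta$ be part of the input, and let $\varepsilon=\frac1{10(1-\beta)}$. For $0<\gamma<\log k/\log\frac1{1-\rho}$, no planner runs in time $\mathrm{poly}(\ell)\,(1-\beta)^{-\gamma}$.*

*Proof.* See Appendix D. ∎

Truncation attains both limiting exponents. The root values of TA($L$) solve a linear program with $|\mathcal S|$ variables and one constraint for each root and each sequence of $L+1$ actions. The ellipsoid method solves this program in time $\mathrm{poly}(\ell,L)\,k^L$, and Lemma 2 gives the required depth.

The reduction tests a random clause, as in Papadimitriou and Tsitsiklis (1987) and Bovy et al. (2026). It repeats the test, as in Golowich et al. (2022). The exact exponent results from making almost every action carry $\log k$ bits of the assignment.

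## 7. Conclusion

We determined how far the truncated approximation of an IOMDP can be improved in the worst case. Among linear approximations that are accurate for all bounded rewards, its exponent $\kappa$ is optimal, even when the transition model is fixed before the accuracy. Under SETH, the same exponent governs algorithms that inspect the reward and depend polynomially on the input length. We have not determined the best exponent when the number of states is also prescribed. The unconditional bound also leaves open whether semidefinite approximations can be smaller.

## Appendix A

### A.1 Proof of Lemma 3

Let $o_\pi(s,a)=\sum_t\beta^t\Pr^\pi(s_t=s,a_t=a)$, so that $\phi_r^\pi=\langle r,o_\pi\rangle$. The set $H^\top\mathcal Q$ is a polyhedron with support function $\hat\phi_r$. By accuracy and positive homogeneity,

$$
\langle r,o_\pi\rangle\le\hat\phi_r+\varepsilon\|r\|_\infty\quad\text{for all }r .
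$$

The right side is the support function of the sum of $H^\top\mathcal Q$ and the $\ell_1$-ball of radius $\varepsilon$. Hence some $\xi_\pi\in\mathcal Q$ satisfies $\|H^\top\xi_\pi-o_\pi\|_1\le\varepsilon$.

Let $u_z(\pi)\ge0$ be the slack of $\xi_\pi$ in the $z$-th inequality. Let $v_z(r)\ge0$ be the multiplier of that inequality in an optimal dual solution for the objective $Hr$. Strong duality gives

$$
\sum_zu_z(\pi)v_z(r)=\hat\phi_r-\langle r,H^\top\xi_\pi\rangle .
$$

For $\|r\|_\infty\le1$, the two terms on the right are within $\varepsilon$ of $\phi_r$ and $\phi_r^\pi$, respectively. ∎

### A.2 Proof of Lemma 4

Let $\mathcal S=\{s_0\}\cup(\mathcal A\times\mathcal E)$. From $s_0$, every action leads to $(\sigma,e_0)$, where the key $\sigma\in\mathcal A$ is uniform and $e_0$ is the initial state of the chain. The key then stays fixed, and the second component follows the chain.

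The policy $\pi_w$ plays action 0 at time 0 and then follows $w$ until the first reception. From that moment on, it plays the received key.

Given $g$, define

$$
\hat g(s_0,a)=0,\qquad \hat g((\sigma,e),a)=\mathbf 1\{a=\sigma\}+\tfrac{1-\lambda}2\,g(e,a).
$$

Let $\hat G(s,w)=\sum_t\lambda^tE_{s,w}\,\hat g(s_t,w_t)$ and $W(s)=\max_w\hat G(s,w)$.

From $(\sigma,e)$, the constant plan $\sigma$ attains this maximum. Indeed, a plan that first deviates at time $t$ loses at least $\lambda^t$ in the indicator terms and gains at most $\lambda^t$ in the other terms. From $s_0$, playing any action followed by $w$ gives

$$
\frac{\lambda}{k(1-\lambda)}+\frac{\lambda(1-\lambda)}2\,G_g(w). \tag{5}
$$

Now put

$$
r'(s,a)=\hat g(s,a)-\beta\rho\sum_{s'}P_a(s,s')W(s').
$$

Since $|\hat g|\le3/2$, $|W|\le\frac3{2(1-\lambda)}$ and $\beta\rho<1-\lambda$, we have $\|r'\|_\infty\le3$.

Suppose that the controller knows the current state $s$, follows $w$ until the next reception, and then obtains a continuation value $V$ of the received state. Its expected return under $r'$ is

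$$
\sum_{t\ge0}\lambda^tE_{s,w}\big[r'(s_t,w_t)+\beta\rho V(s_{t+1})\big]. \tag{6}
$$

Unrolling the Bellman equation along consecutive losses shows that the optimal values at known states are a fixed point of the map that maximizes (6) over $w$. This map is a contraction with modulus $\beta\rho/(1-\lambda)<1$. For $V=W$, expression (6) equals $\hat G(s,w)$. Thus $W$ is the optimal value at known states.

The same argument, with the constant plans in place of the maximum, shows that playing the key forever earns $W(\sigma,e)$. By (6), the value of $\pi_w$ is therefore (5). The optimal value is the maximum of (5) over $w$. Taking $r=r'/3$ proves the lemma. ∎

## Appendix B

### B.1 Proof of Lemma 5

For an axis-parallel cube $\Omega\subset\mathbb R^\Delta$, let $\|\cdot\|_\Omega$ be the $L^\Delta$ norm under the uniform distribution on $\Omega$. Note that $\Delta$ is even.

**Step 1: a moment estimate.** Let $\tau>0$, and let measurable functions $\tilde\psi_x:\mathbb R\to[0,1]$ satisfy

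$$
\Big|\int_I(\psi_x-\tilde\psi_x)\Big|\le\tau\quad\text{for every bounded interval }I. \tag{7}
$$

Put $\tilde f=\sum_{x\ne x_0}\tilde\psi_x(p_c(x))$. We claim that every cube $\Omega$ of side at least $\tau N^{3\Delta}$ satisfies

$$
\|f-\tilde f\|_\Omega\le6\Delta^2\,\|1+f\|_\Omega^{1/2}. \tag{8}
$$

The argument adapts the usual moment bound for limited independence (Bellare and Rompel, 1994). Write $\chi_x=\psi_x-\tilde\psi_x$, and expand $(f-\tilde f)^\Delta$ into at most $N^\Delta$ products

$$
\Psi(c)=\prod_{l=1}^\Delta\chi_{x_l}(p_c(x_l)),\qquad x_l\ne x_0 .
$$

Suppose first that some index, say $x_1$, occurs exactly once. Let $\Lambda(x)=(x-x_0)\prod_{l\ge2}(x-x_l)$, and let $v$ be its vector of nonconstant coefficients. Then

$$
\|v\|_1\le N^\Delta,\qquad |\Lambda(x_1)|\ge1,\qquad p_{c+tv}=p_c+t\Lambda .
$$

Replacing $c$ by $c+tv$ thus changes only the first factor of $\Psi$. By (7), the average of $\Psi(c+tv)$ over $t\in[0,\tau N^\Delta]$ has absolute value at most $N^{-\Delta}$.

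For each such $t$, translating $\Omega$ by $tv$ changes the mean of $\Psi$ by at most $2t\|v\|_1/(\tau N^{3\Delta})\le2N^{-\Delta}$. Hence $|E_\Omega\Psi|\le3N^{-\Delta}$, and all products of this kind contribute at most 3.

Group the remaining products by the partition of $\{1,\dots,\Delta\}$ into positions with equal indices. There are at most $\Delta^\Delta$ such partitions, and each has at most $\Delta/2$ classes. Put $Y=1+\sum_{x\ne x_0}|\chi_x(p_c(x))|$. Each partition contributes at most $Y^{\Delta/2}$ pointwise. Therefore

$$
E_\Omega(f-\tilde f)^\Delta\le3+\Delta^\Delta E_\Omega Y^{\Delta/2}\le(2\Delta)^\Delta\|Y\|_\Omega^{\Delta/2}.
$$

Let $D=\|f-\tilde f\|_\Omega$ and $A=\|1+f\|_\Omega\ge1$. Since $Y\le1+2f+|f-\tilde f|$, we obtain $D^2\le4\Delta^2(2A+D)$. Thus $D\le4\Delta^2+\Delta\sqrt{8A}$, which implies (8).

**Step 2: nested cubes.** For $1\le j\le J+1$, partition $[0,Q)^\Delta$ into cubes of side $N^{6\Delta j}$. These partitions are nested. Let $\Omega_j(c)$ be the cube containing $c$, and put $A_j(c)=\|1+f\|_{\Omega_j(c)}$.

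For $1\le j\le J$, let $\tau_j=N^{6\Delta j+3\Delta}$. Define $f_j$ in the same way as $f$, using the moving averages

$$
\tilde\psi_x(t)=\frac1{\tau_j}\int_0^{\tau_j}\psi_x(t+s)\,ds .
$$

These satisfy (7) with $\tau=\tau_j$, so (8) applies to $f_j$ on the cubes of level $j+1$. They are also $1/\tau_j$-Lipschitz. On a cube of level $j$, each $p_c(x)$ varies by at most $\Delta N^{6\Delta j+\Delta}$, so $f_j$ varies by at most 1.

The functions $\psi_x(\cdot+h)$ satisfy (7) with $\tau=N$. Hence (8) applies to $f'$ on the cubes of level 1.

Call $c$ *good* if

$$
|f(c)-f'(c)|\le N^\theta\sqrt{A_1(c)}
$$

and, for all $1\le j\le J$,

$$
|f(c)-f_j(c)|\le N^\theta\sqrt{A_{j+1}(c)},\qquad
\|f-f_j\|_{\Omega_j(c)}\le N^\theta\sqrt{A_{j+1}(c)} .
$$

Apply (8) and Markov's inequality to $\Delta$-th powers within each cube. Each of these $2J+1$ conditions fails with probability at most $(6\Delta^2)^\Delta N^{-\theta\Delta}$. For the last type of condition, we use that the mean of $\|f-f_j\|_{\Omega_j(c)}^\Delta$ over a cube $\Omega$ of level $j+1$ equals $\|f-f_j\|_\Omega^\Delta$. Since $\theta\Delta=2J$, the point $c$ is good with probability at least $1-N^{-J}$ when $N$ is large.

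**Step 3: descending through the scales.** Assume $N^\theta\ge28$. Let $c$ be good with $f(c)\ge N^{3\theta}$. The triangle inequality gives

$$
A_j\le2+f(c)+2N^\theta\sqrt{A_{j+1}}
\le2+f(c)+N^{3\theta}+N^{-\theta}A_{j+1}
\le3f(c)+N^{-\theta}A_{j+1}.
$$

Since $A_{J+1}\le N$ and $J\theta=1$, iteration yields $A_1\le6f(c)+1\le7f(c)$. Hence

$$
|f(c)-f'(c)|\le N^\theta\sqrt{7f(c)}\le f(c)/2 .
$$

The event in the lemma therefore contains no good point. ∎

### B.2 Proof of Theorem 6

Let $J=\lceil11/\eta\rceil$, define $\theta,\Delta,Q$ by (2), and put

$$
Q'=QN^{\Delta+1},\qquad C=6\Delta(J+1)+\Delta+2,\qquad h=2J(n+2).
$$

Thus $N^C=NQ'$, and $\Delta$ and $C$ depend only on $\eta$. Throughout, $N$ is large in terms of $J$ and $n$. We may assume $R\le N^n$.

**Step 1: points and curves.** Define a distribution $\mu_1$ on pairs $(q,p)$, where $q$ is a point and $p$ is a real polynomial. Draw $x\in[N]$, $t\in[0,Q')$ and $c\in[0,Q)^\Delta$ independently and uniformly, and set

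$$
q=(x,\lfloor t\rfloor),\qquad p(X)=t+\sum_{j=1}^\Delta c_j(X^j-x^j).
$$

For fixed $x$ and $c$, passing from $t$ to the constant coefficient of $p$ is a translation. Hence, given $p$, the coordinate $x$ is uniform on

$$
I(p)=\{x'\in[N]:0\le p(x')<Q'\}.
$$

Since $|p(x')-t|\le\Delta QN^\Delta$ for all $x'\in[N]$,

$$
\mu_1\big(I(p)\ne[N]\big)\le2\Delta/N. \tag{9}
$$

Let $\mu=\mu_1^{\otimes n}$. To points $\mathbf q=((x_i,m_i))_{i\le n}$, associate the row $(x,\sum_im_i)$. To curves $\mathbf p=(p_i)_{i\le n}$, associate the vector $y$ for which

$$
\langle y,\Phi(x,m)\rangle=m-h-\sum_ip_i(x_i).
$$

The coordinates of $y$ have absolute value at most $2nQ'+h\le N^C$. Also, $\sum_im_i+h<N^C$.

Round $y$ to a finite grid in $[-N^C,N^C]^d$, fine enough that $\langle y,\Phi\rangle$ changes by at most 1 on every row. Through these maps, the factors in (3) become bounded measurable functions $u_z(\mathbf q)$ and $v_z(\mathbf p)$. Write $M=\sum_zu_zv_z$, and let $\mathbf q^{(i)}$ be $\mathbf q$ with $m_i$ increased by $h$.

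Under $\mu$, we have $-n\le\sum_i(m_i-p_i(x_i))\le0$. By (3), almost surely,

$$
\frac{h^2}2\le M(\mathbf q,\mathbf p)\le2h^2,\qquad
M(\mathbf q^{(i)},\mathbf p)\le(n+2)^2=\frac{\theta^2h^2}4 . \tag{10}
$$

**Step 2: two information bounds.** Let $Z=E_\mu M$. Give $(\mathbf q,\mathbf p,z)$ the density $u_z(\mathbf q)v_z(\mathbf p)/Z$ with respect to $\mu$ and counting measure. From now on, $\Pr$ and $E$ refer to this law. By (10), the marginal density of $(\mathbf q,\mathbf p)$ with respect to $\mu$ is at most 4.

Given $z$, the density of $(\mathbf q,\mathbf p)$ is at most $4/\Pr(z)$. Writing $\mathrm{KL}$ for relative entropy, we get

$$
E\,\mathrm{KL}\big(\mathrm{law}(\mathbf q,\mathbf p\mid z)\,\|\,\mu\big)\le2+\log R. \tag{11}
$$

Put $w_i=(q_1,\dots,q_{i-1},p_{i+1},\dots,p_n,z)$, and define

$$
\alpha_i=E\,\mathrm{KL}\big(\mathrm{law}(q_i\mid p_i,w_i)\,\|\,\mu_1(\cdot\mid p_i)\big),\qquad
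\alpha_i'=E\,\mathrm{KL}\big(\mathrm{law}(p_i\mid q_i,w_i)\,\|\,\mu_1(\cdot\mid q_i)\big).
$$

Apply the chain rule to (11) in the order $\mathbf p,q_1,\dots,q_n$. The reference law in the term for $q_i$ is $\mu_1(\cdot\mid p_i)$. By convexity, removing $p_1,\dots,p_{i-1}$ from the conditioning cannot increase this term, and it leaves $\alpha_i$. The order $\mathbf q,p_n,\dots,p_1$ treats $\alpha_i'$ in the same way. Hence

$$
\sum_i\alpha_i\le2+\log R,\qquad \sum_i\alpha_i'\le2+\log R. \tag{12}
$$

**Step 3: one coordinate.** Fix $i$ and write $w=w_i$. Define

$$
U_w(q)=E_\mu\big[u_z(q_{<i},q,q_{>i})\mid p_{>i}\big],\qquad
V_w(p)=\frac1Z\,E_\mu\big[v_z(p_{<i},p,p_{>i})\mid q_{<i}\big].
$$

The first expectation is over $q_{>i}$ only, and the second is over $p_{<i}$ only. The function $U_w(x,m)$ is defined in this way for $m\in[Q'+h]$, and we set it to zero for other integers $m$.

Under $\mu$, the variables $q_{>i}$ and $p_{<i}$ are independent given $(q_{<i},p_{>i})$. Hence $(q_i,p_i,w)$ has density $U_w(q_i)V_w(p_i)$. The reference measure is the product of $\mu_1$, the $\mu$-law of $(q_{<i},p_{>i})$, and counting measure.

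Define the random variables

$$
U_*=U_w(q_i),\qquad
S=\sum_{x\in I(p_i)}U_w(x,\lfloor p_i(x)\rfloor),\qquad
S'=\sum_{x\in I(p_i)}U_w(x,\lfloor p_i(x)\rfloor+h).
$$

Almost surely, $U_*>0$. Given $(p_i,w)$, the conditional probability of the realized point $q_i$ is $U_*/S$. Thus

$$
\alpha_i=E\log\frac{|I(p_i)|\,U_*}{S}. \tag{13}
$$

The pair $(p_i,w)$ has density $V_w(p_i)S/|I(p_i)|$. Multiplying it by $S'/S$ and using (10) gives

$$
E\,\frac{S'}S\le\frac{E_\mu M(\mathbf q^{(i)},\mathbf p)}{Z}\le\frac{\theta^2}2 . \tag{14}
$$

Let $\psi_x(t)=\min\{1,U_w(x,\lfloor t\rfloor)/U_*\}$. These functions are determined by $(q_i,w)$. Put

$$
f=\sum_{x\ne x_i}\psi_x(p_i(x)),\qquad f'=\sum_{x\ne x_i}\psi_x(p_i(x)+h).
$$

We consider four events.

(a) *$I(p_i)=[N]$.* By (9) and the density bound 4, this fails with probability at most $8\Delta/N\le\theta$.

(b) *$S'<\theta S/4$.* By (14) and Markov's inequality, this fails with probability at most $2\theta$.

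(c) *$\sum_{x\in I(p_i)}\min\{U_*,U_w(x,\lfloor p_i(x)\rfloor)\}\ge\theta S$.* Fix $(p_i,w)$. Among the values of $q_i$ for which this fails, take one of largest weight $U_w$. Its failure shows that all failing values have total weight less than $\theta S$. So (c) fails with probability at most $\theta$.

(d) *$f<N^{3\theta}$ or $f'\ge f/2$.* Keep $(q_i,w)$ and redraw $p_i$ from $\mu_1(\cdot\mid q_i)$. After conditioning on $p_i(x_i)$, Lemma 5 applies with $x_0=x_i$. Under this modified law, (d) fails with probability at most $N^{-J}$. The relative entropy of the true law from the modified law is $\alpha_i'$. Data processing for the indicator of failure gives $\alpha_i'\ge\Pr(\text{(d) fails})\,J\log N-1$. So (d) fails with probability at most $\theta(\alpha_i'+1)/\log N$.

Suppose that all four events hold. By (a), (b) and (c),

$$
U_*f'\le S'<\frac{\theta S}4\le\frac{U_*(f+1)}4 .
$$

If $f\ge1$, this gives $f'<f/2$, and (d) forces $f<N^{3\theta}$. The same bound is trivial if $f<1$. Consequently,

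$$
\frac{|I(p_i)|\,U_*}S\ge\frac{\theta N}{f+1}\ge\frac\theta2N^{1-3\theta}\ge N^{1-4\theta}.
$$

The negative part of a log-likelihood ratio has expectation at most $(\log e)/e<1$. Hence (13) yields

$$
\alpha_i\ge\Big(1-4\theta-\frac{\theta(\alpha_i'+1)}{\log N}\Big)(1-4\theta)\log N-1. \tag{15}
$$

**Step 4: summation.** By (12) and $R\le N^n$, we have $\sum_i(\alpha_i'+1)\le2n\log N$. Summing (15) and using (12) again,

$$
2+\log R\ge n(1-6\theta)(1-4\theta)\log N-n\ge n(1-10\theta)\log N-n .
$$

For large $N$, it follows that $\log R\ge n(1-11\theta)\log N\ge(1-\eta)n\log N$. ∎

## Appendix C

### C.1 Proof of Theorem 9

Choose $\eta\in(0,1)$ with $(1-\eta)\kappa>\gamma$, and take $\Delta,C$ from Theorem 6. For the chain of Section 5, put

$$
\omega=\lambda^TK^{-2}k^{-2C},\qquad \gamma_n=\frac{(1-\eta)\,n\log k}{\log(1/\omega)} .
$$

Recall that $T=n+C+1$ and $K=(n\Delta+2)(2k)^C$. Since $\Delta$ and $C$ do not depend on $n$,

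$$
\log(1/\omega)=n\log(1/\lambda)+O(\log n).
$$

Thus $\gamma_n\to(1-\eta)\kappa$. Fix $n$ with $\gamma_n>\gamma$, and apply Lemma 4 to this chain. The resulting transition model is finite and does not depend on $\varepsilon$.

Let $c_0=\lambda(1-\lambda)/6$. For small $\varepsilon$, let $F$ be the largest integer with $c_0\omega^F\ge2\varepsilon$, and put $N=k^F$.

To each row $(x,m)\in[N]^n\times[N^C]$, associate the plan of Lemma 8 and its policy from Lemma 4. To each $y\in[-N^C,N^C]^d$, associate the reward that Lemma 4 assigns to $g_{y/N^C}$. The regret of this policy for this reward is

$$
c_0(\lambda^T/K^2)^FN^{-2C}\langle y,\Phi(x,m)\rangle^2=c_0\omega^F\langle y,\Phi(x,m)\rangle^2 .
$$

Lemma 3 factors these regrets with $R(\varepsilon)$ nonnegative terms and error at most $2\varepsilon$. Dividing by $c_0\omega^F$ gives (3). Since $N\to\infty$ as $\varepsilon\to0$, Theorem 6 applies for all small $\varepsilon$. By the maximality of $F$,

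$$
R(\varepsilon)\ge k^{(1-\eta)nF}=\omega^{-\gamma_nF}\ge\Big(\frac{c_0\,\omega}{2\varepsilon}\Big)^{\gamma_n}.
$$

This is at least $\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$. The statement about the suprema follows by letting $\gamma\uparrow\kappa$ and using Lemma 2. ∎

## Appendix D

### D.1 Proof of Theorem 10

Take a formula of fixed clause width with $\nu$ variables and $M=\mathrm{poly}(\nu)$ clauses. A fixed surjection lets a block of $b$ actions encode $\lfloor b\log k\rfloor$ variables. For any $\eta>0$, a large constant $b$ thus encodes all assignments by $L$ actions, where

$$
k^L=O(2^{(1+\eta)\nu}). \tag{16}
$$

The process runs in rounds of $T=L+2$ steps.

1. At the start state, any action draws a uniform clause and an independent uniform bit. Both are stored in the state.
2. The next $L$ actions enter an assignment. The state records the position in the round, the unfinished block, and whether the clause has been satisfied.
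3. The last action guesses the bit, with action 0 meaning 0 and every other action meaning 1. If the clause is unsatisfied and the guess is wrong, the process enters an absorbing trap. Otherwise it returns to the start state.

The trap pays $-1$ per step, and all other states of this process pay zero. The number of states is polynomial in $\nu$.

If the formula is satisfiable, entering a satisfying assignment in every round gives value 0.

Suppose that it is unsatisfiable, and condition on the past at the start of a round. With probability $(1-\rho)^{L+1}$, none of the next $L+1$ states is received. On this event, the actions of the round are independent of the clause and the bit. The trap is therefore entered with probability at least

$$
p=\frac{(1-\rho)^{L+1}}{2M}.
$$

The number of rounds until the trap is entered is stochastically dominated by a geometric variable with parameter $p$. Hence the value of the start state is at most $-\Gamma$, where

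$$
\Gamma=\frac1{1-\beta}\cdot\frac{p\beta^T}{1-(1-p)\beta^T}.
$$

Add an initial state $s_0$ with zero reward. Action 0 leads to the start state. Every other action leads to an absorbing state paying $-(1-\beta)\Gamma/2\in[-1,0]$ per step. These other actions have value $-\beta\Gamma/2$. Action 0 has value 0 in the satisfiable case and at most $-\beta\Gamma$ otherwise. Either output of a planner therefore decides satisfiability when $\varepsilon<\beta\Gamma/4$.

For part 1, take $\varepsilon=p\beta^{T+1}/5=\beta^2\lambda^{L+1}/(10M)$. Then $\varepsilon<\beta\Gamma/4$, and

$$
\varepsilon^{-\gamma}=\mathrm{poly}(\nu)\,k^{L\gamma/\kappa}.
$$

For part 2, take $\beta=1-p/(4T)$. Then $\beta\ge\beta^T\ge1-p/4\ge3/4$ and $1-(1-p)\beta^T\le5p/4$. Hence $(1-\beta)\Gamma\ge3/5$, and so $\frac1{10(1-\beta)}<\beta\Gamma/4$. With $\kappa_0=\log k/\log\frac1{1-\rho}$,

$$
(1-\beta)^{-\gamma}=\mathrm{poly}(\nu)\,k^{L\gamma/\kappa_0}.
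$$

In both parts, the instance has polynomial length and is constructed in polynomial time. By (16) with $\eta$ small, the assumed planner would decide satisfiability in time $O(2^{(1-\delta)\nu})$, for some $\delta>0$ independent of the clause width. This contradicts SETH. ∎
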